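\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\bbeta}{{\boldsymbol{\beta}}}
\newcommand{\bTheta}{{\boldsymbol{\Theta}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Regularized Maximum Likelihood for Unbounded Random Coefficients: Minimax Rates for Every Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We estimate the density of the coefficients in the model $Y=\beta_0+\beta_1X_1+\ldots+\beta_dX_d$ without assuming that they are bounded. For Sobolev smoothness $r>0$ and an arbitrary bound on the tails of the coefficients, we determine the minimax mean integrated squared error under heavy tailed designs. It is attained by a smoothed quasi-maximum likelihood method, which adapts to smoothness and tails with no logarithmic loss. The classical rate holds only for bounded support. With no tail condition, $n$ observations are worth $n^{(d+1)/(2d+1)}$ direct observations of the coefficients, and only $\sqrt{\ln n}$ if the regressors are normal. For general convex penalties we improve the rate of Dunker, Mendoza and Reale and remove their support condition. We also find the number of moments below which the unsmoothed likelihood is unbounded.
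\end{abstract}

\section{Introduction}\label{sec:intro}

When individuals respond differently to the same regressors, the distribution of their responses is often the object of interest. The linear random coefficients model describes this situation by
\begin{equation}\label{eq:model}
Y_i=\beta_{0i}+\beta_{1i}X_{1i}+\ldots+\beta_{di}X_{di}=\bbeta_i^\top\bX_i,\qquad i=1,\ldots,n.
\end{equation}
The pairs $(\bbeta_i,\bX_i)$ are i.i.d., and $\bbeta_i$ is independent of $\bX_i=(1,X_{1i},\ldots,X_{di})^\top$. We observe $(Y_i,\bX_i)$ and want to recover the density $f_\bbeta$.

\cite{DMR} proposed to minimize the negative log-likelihood plus a convex penalty $\alpha\calR(f)$. Their main result (Theorem 3) bounds the expected Bregman distance by $\mathcal O(\lambda(n^{-1/2}))$, where $\lambda$ is the index function of a source condition. For $f_\bbeta$ in the Sobolev space $H^r$ and a Cauchy-type design, their Theorem 4 gives the mean integrated squared error (MISE) $n^{-r/(2r+d)}$.\footnote{The printed exponent is $r/(2r+d-1)$, but in its derivation $d$ is the dimension of $\bbeta$, which is $d+1$ here. Theorem numbers refer to the arXiv version.} Both results require $\bbeta$ to be bounded. Since $\beta_0$ contains the regression error, this excludes even normal errors.

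In this paper we drop that requirement and improve the rates. Suppose only that $\|f_\bbeta\|_{H^r}\le L$ and $P(\|\bbeta\|>R)\le\psi(R)$ for some nonincreasing $\psi$, possibly $\psi\equiv1$. For a class of designs that contains the Cauchy-type ones, we show that the minimax MISE is of order
\begin{equation}\label{eq:rate}
\delta_n^2=\inf_{K,R\ge1}\left\{\frac{K^{2d+1}R^d}{n}+\frac{\psi(R)^2}{R^{d+1}}+K^{-2r}\right\},
\end{equation}
and that a regularized likelihood method attains it. For general convex penalties, $\lambda(n^{-1/2})$ is replaced by $\lambda(\delta_n^{2+d/r})$. For example, if $d=1$ and $r=2$, the expression $n^{-r/(2r+d)}$ equals $n^{-2/5}$. We obtain $n^{-4/7}$ for bounded coefficients and $n^{-4/9}$ with no condition on the tails.

In direct density estimation, tails do not affect the MISE rate over balls in $H^r$, although they do matter for other losses and classes \citep{GL}. The situation differs here because an observation locates $\bbeta_i$ only on a hyperplane. Hyperplanes generated by the center of the distribution also pass through its tails. The variance which they create at a point $b$ decays like $1/\|b\|$, and this is the source of the factor $R^d$ in \eqref{eq:rate}.

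Density estimation in model \eqref{eq:model} goes back to \cite{BFH}. The closest earlier result is that of \cite{HKM}, whose kernel estimator has MISE $n^{-2r/(2r+2d+1)}$ for bounded coefficients and Cauchy-type designs. This is one special case of \eqref{eq:rate}. Bounded support is also assumed by \cite{HH}, who study angular weights in a white noise model, and by \cite{LYH}, who use a sliced Wasserstein loss. \cite{HM} allow unbounded coefficients. They find the optimal pointwise rate for $d=1$ and polynomial design tails, under an integrability condition on the gradient of the characteristic function. \cite{GG} treat bounded regressors and slopes with exponential tails, over smoothness classes defined by a singular system. We are not aware of earlier minimax results for Sobolev balls under general tail conditions on $\bbeta$.

Section \ref{sec:method} defines the estimator, Section \ref{sec:rates} states the results, and Section \ref{sec:conclusion} lists what remains open. All proofs are in the appendix.

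\section{Method}\label{sec:method}

Put $m=d+1$, $\bTheta=\bX/\|\bX\|$ and $S=Y/\|\bX\|=\bTheta^\top\bbeta$. The direction $\bTheta$ lies in the hemisphere $\Sp=\{\theta\in\R^m:\|\theta\|=1,\ \theta_0>0\}$. If the regressors have a density $f_\bX$, then $f_\bTheta(x/\|x\|)=\|x\|^{m}f_\bX(x)$ for $x=(1,x_1,\ldots,x_d)$.

Let $Tg(\theta,s)$ be the integral of $g$ over the hyperplane $\{b:\theta^\top b=s\}$, so that $f_{S|\bTheta}=Tf_\bbeta$. Write $\F g(\xi)=\int e^{i\xi^\top b}g(b)\,db$, and let $\|Tg\|$ be the norm in $L^2(\Sp\times\R)$. The Fourier slice theorem gives
\begin{equation}\label{eq:slice}
\int e^{its}Tg(\theta,s)\,ds=\F g(t\theta),\qquad \|Tg\|^2=\frac1{2\pi}\int_{\R^m}\frac{|\F g(\xi)|^2}{\|\xi\|^{d}}\,d\xi .
\end{equation}
We use $\|g\|_{H^r}^2=(2\pi)^{-m}\int(1+\|\xi\|^2)^r|\F g|^2d\xi$. The spectral cut-off $\Pi_K$ is defined by $\F\Pi_Kg=\mathbf 1\{\|\xi\|\le K\}\F g$.

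Fix a radial Schwartz probability density $\varphi$ on $\R^m$ such that $\F\varphi$ is positive for $\|\xi\|\le1$ and zero for $\|\xi\|\ge2$. The normalized square of the inverse Fourier transform of a smooth radial bump on the unit ball will do. Let $\varphi_h=h^{-m}\varphi(\cdot/h)$, let $k_h$ be its one-dimensional marginal, and put $T_hf=T(\varphi_h*f)$. For $\sigma>0$, $h\ge0$ and a bounded weight $W\ge0$, our quasi-log-likelihood is
\begin{equation}\label{eq:lik}
\bar\ell(f)=\frac\sigma n\sum_{i=1}^nW(\bTheta_i)\int_\R\ln\Big(1+\frac{T_hf(\bTheta_i,s)}{\sigma}\Big)\big(k_h(s-S_i)+\sigma\big)\,ds .
\end{equation}
For $h=0$ we set $T_0=T$ and read $k_0(s-S_i)\,ds$ as the point mass at $S_i$. Given a convex set $B$ of densities, the estimator $\hat f_\alpha\in B$ is any measurable solution of
\begin{equation}\label{eq:est}
-\bar\ell(\hat f_\alpha)+\alpha\calR(\hat f_\alpha)\le\inf_{f\in B}\big\{-\bar\ell(f)+\alpha\calR(f)\big\}+\frac1n .
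\end{equation}

The offset $\sigma$ is taken from \cite{WH}. The estimator in \cite{DMR} is written without it. However, their rate is obtained by quoting Theorem 4.3 of \cite{WH}, which requires $\sigma>0$. For $h=0$ and $W=1$, \eqref{eq:lik} is the conditional version of the functional in that theorem, up to constants. All our upper bounds concern $\sigma>0$.

For $h>0$, data and model are smoothed with the same kernel. This is the doubly smoothed likelihood of \cite{SL}. We need it for rough or heavy tailed densities, where the unsmoothed problem has no solution. The weight $W$ is needed only for designs which are not of Cauchy type.

\section{Convergence rates}\label{sec:rates}

\subsection{Assumptions}

For $r,L>0$ and a nonincreasing $\psi:[1,\infty)\to[0,1]$, let
\[
\calP=\Big\{f\ge0:\ \int f=1,\ \ \|f\|_{H^r}\le L,\ \int_{\|b\|>R}f\le\psi(R)\text{ for all }R\ge1\Big\}.
\]
With $\delta_n$ from \eqref{eq:rate}, put $K_n=\delta_n^{-1/r}$ and $\eta_n=\delta_n^{2+d/r}$. Throughout, $n$ is sufficiently large. Negative results assume $L\ge L_0$ for a constant $L_0=L_0(d,r)$.

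\begin{assump}\label{as:model}
The data follow \eqref{eq:model} with $f_\bbeta\in\calP\cap B$, and one of the following holds.
\begin{itemize}
\item[(U)] Unsmoothed case: $h=0$, $\sigma>0$ is fixed and $B\subset\calP$. There are $C_\psi$ and $p>0$ with $p(2r-1)>d$ such that $\psi(tR)\le C_\psi t^{-p}\psi(R)$ for all $t,R\ge1$.
\item[(S)] Smoothed case: $h=1/K$ and $\sigma=K$, where $K=K_n$ unless stated otherwise.
\end{itemize}
\end{assump}

Case (S) restricts neither $r$ nor $\psi$, and $B$ may be the set of all densities. Case (U) contains the setting of \cite{DMR} and \cite{WH}, in which the elements of $B$ are supported in a fixed ball and $T(B)$ is bounded in $H^s$ with $s>(d+1)/2$. Indeed, by \eqref{eq:slice}, $B$ is then bounded in $H^r$ with $r=s-d/2>1/2$, and $p$ can be arbitrarily large.

\begin{assump}\label{as:R}
$\calR:B\to[0,\infty)$ is convex.
\end{assump}

The first theorem shows that the threshold $p(2r-1)=d$ in (U) cannot be lowered.

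\begin{thm}\label{thm:exist}
(i) Under Assumptions \ref{as:model} and \ref{as:R}, \eqref{eq:est} has a measurable solution for every $\alpha\ge0$. Under (U), the functions $Tf$, $f\in B$, are continuous and uniformly bounded.

(ii) Let $\psi(R)=R^{-p}$ with $p\ge0$ and $p(2r-1)<d$, and let $h=0$, $W=1$. For every sample, both $\bar\ell(f)$ and $\sum_i\ln Tf(\bTheta_i,S_i)$ are unbounded above on $\calP\cap C_c^\infty$.
\end{thm}

In particular, taking $p=0$, no penalty $\|f\|_{H^r}^2$ makes the unsmoothed problem solvable over all densities on $\R^m$.

\begin{assump}\label{as:design}
One of the following holds.
\begin{itemize}
\item[(a)] $f_\bTheta$ is bounded and bounded away from zero, and $W=1$.
\item[(b)] $\int_\Sp f_\bTheta^{-m/d}<\infty$, and $W=f_\bTheta^{-1}\mathbf 1\{f_\bTheta^{-1}\le C_1n^{d/(2d+1)}\}$ with a sufficiently large constant $C_1$.
\end{itemize}
\end{assump}

Condition (a) is the Cauchy-type design of \citet[Theorem 2]{DMR}, and it requires no knowledge of $f_\bTheta$. Condition (b) admits lighter tails, but its weight uses $f_\bTheta$.

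The next assumption is needed only for Theorem \ref{thm:general}. For $f_\bbeta^*\in\partial\calR(f_\bbeta)$, the Bregman distance is $D_\calR(f,f_\bbeta)=\calR(f)-\calR(f_\bbeta)-\langle f_\bbeta^*,f-f_\bbeta\rangle$.

\begin{assump}[Variational Source Condition]\label{as:vsc}
There are $f_\bbeta^*\in\partial\calR(f_\bbeta)$, $c_\lambda>0$ and a concave, strictly increasing $\lambda$ with $\lambda(0)=0$ such that
\[
c_\lambda D_\calR(f,f_\bbeta)\le\calR(f)-\calR(f_\bbeta)+\lambda\big(\|Tf-Tf_\bbeta\|^2\big)\quad\text{for all }f\in B.
\]
\end{assump}

Under (U), $\|Tf-Tf_\bbeta\|^2$ is comparable to the Kullback-Leibler divergence between $Tf_\bbeta+\sigma$ and $Tf+\sigma$, so this is the condition of \cite{WH}. \cite{DMR} state it with the unshifted divergence, and they verify it by way of the $L^2$ form used here.

\subsection{Convergence Rate Results}

\begin{thm}\label{thm:general}
Let Assumptions \ref{as:model}--\ref{as:vsc} hold and let $B$ be bounded in $H^r$. If $\alpha=c_*\eta_n/\lambda(\eta_n)$ with a sufficiently small constant $c_*>0$, then
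\[
\E\big[D_\calR(\hat f_\alpha,f_\bbeta)\big]=\mathcal O\big(\lambda(\eta_n)\big).
\]
Under (U) we always have $\eta_n=\mathcal O(n^{-1/2-c})$ for some $c>0$. The same holds under (S) for every $\psi$ if $r>(d+1)/2$.
\end{thm}

Our main result requires no source condition.

\begin{thm}\label{thm:minimax}
(i) Let Assumptions \ref{as:model}--\ref{as:design} hold and let $\alpha\calR(f_\bbeta)\le\eta_n$, for instance $\alpha=0$. For $0\le a<r$,
\[
\E\big[\|\Pi_{K_n}\hat f_\alpha-f_\bbeta\|_{H^a}^2\big]\le C\delta_n^{2(r-a)/r}.
\]
The constant does not depend on $f_\bbeta$, and under (S) it does not depend on $\psi$. If $B$ is bounded in $H^r$, as under (U), the same rate holds without $\Pi_{K_n}$.

(ii) For every $r>0$, every $\psi$ and every distribution of $\bX$,
\[
\inf_{\tilde f}\sup_{f_\bbeta\in\calP}\E\big[\|\tilde f-f_\bbeta\|_2^2\big]\ge c(d,r)\,\delta_n^2,
\]
where the infimum is over all estimators.
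\end{thm}

Table \ref{tab:rates} evaluates \eqref{eq:rate}. If $\psi$ is everywhere positive, the optimal radius in \eqref{eq:rate} tends to infinity, and so does $\delta_n^2n^{2r/(2r+2d+1)}$. Hence the rate of \cite{HKM} is attainable on $\calP$ if and only if $\psi$ forces bounded support.

\begin{table}[h]
\caption{Minimax MISE under Assumption \ref{as:design}}\label{tab:rates}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\hline\hline
Tails of $\bbeta$ & $\psi(R)$ & Order of $\delta_n^2$\\ \hline
bounded & $\mathbf 1\{R<R_0\}$ & $n^{-\frac{2r}{2r+2d+1}}$\\
exponential type & $\min(1,Ce^{-cR^\gamma})$ & $\big((\ln n)^{d/\gamma}/n\big)^{\frac{2r}{2r+2d+1}}$\\
polynomial & $\min(1,CR^{-p})$ & $n^{-1/\left(1+\frac{2d+1}{2r}+\frac{d}{2p+d+1}\right)}$\\
unrestricted & $1$ & $n^{-\frac{d+1}{2d+1}\cdot\frac{2r}{2r+d+1}}$\\ \hline
\end{tabular}
\end{table}

With $N$ direct observations of $\bbeta$, the minimax MISE is $N^{-2r/(2r+d+1)}$. The last row of the table therefore corresponds to an effective sample size $n^{1/\nu_*}$, where $\nu_*=(2d+1)/(d+1)$. For regressors with lighter tails, the effective sample size is of the order of the largest regressor in the sample.

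\begin{thm}\label{thm:light}
Let $\psi\equiv1$. If $f_\bX(x)\asymp\|x\|^{-d-\nu}$ with $0<\nu\ne\nu_*$, put $N_n=n^{1/\max(\nu,\nu_*)}$. If $(X_1,\ldots,X_d)$ is nondegenerate normal, put $N_n=\sqrt{\ln n}$. In both cases
\[
\inf_{\tilde f}\sup_{f_\bbeta\in\calP}\E\big[\|\tilde f-f_\bbeta\|_2^2\big]\asymp N_n^{-\frac{2r}{2r+d+1}} .
\]
The rate is attained by $\Pi_K\hat f_0$ in case (S), with $K\asymp N_n^{1/(2r+d+1)}$ and $W$ a truncation of $1/f_\bTheta$.
\end{thm}

In practice neither $r$ nor $\psi$ is known. Take case (S) with $\alpha=0$, $W=1$ and $B$ the set of all densities, so that $K$ is the only tuning parameter. For $K\in\{1,2,4,\ldots\}$ with $K\le n$, compute $\hat f^{K}=\Pi_K\hat f_0$ from the first half of the sample. Let $\bar Q_K$ be the average over the second half of
\[
Q_K(\bTheta_i,S_i)=\int_\R\Big(|\F\hat f^K(t\bTheta_i)|^2-2\operatorname{Re}\big(e^{-itS_i}\F\hat f^K(t\bTheta_i)\big)\Big)|t|^d\,dt,
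\]
and let $\hat K$ minimize $\bar Q_K+K^{d+2}/n$.

\begin{thm}\label{thm:adapt}
Under Assumption \ref{as:design}(a), for all $r,L>0$ and all $\psi$,
\[
\sup_{f_\bbeta\in\calP}\E\big[\|\hat f^{\hat K}-f_\bbeta\|_2^2\big]\le C\delta_n^2 ,
\]
where $C$ does not depend on $\psi$.
\end{thm}

Unlike the bound for the Lepskii rule in \citet[Theorem 5]{DMR}, this bound has no additional logarithmic factor.

\section{Conclusion}\label{sec:conclusion}

Regularized likelihood estimation in the random coefficients model does not need bounded coefficients. With an offset, it is minimax if $p(2r-1)>d$. If $p(2r-1)<d$ the likelihood is unbounded, and smoothing restores optimality for every smoothness and every tail.

We have not proved rates for the likelihood without offset. The unsmoothed estimator at $p(2r-1)=d$ and the design exponent $\nu=\nu_*$ are also left open. When the regressors are light tailed and $\psi$ is nontrivial, Proposition \ref{prop} below gives an upper bound, which we do not claim to be sharp.

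\appendix
\section{Proofs}

Constants $c,C>0$ may change from line to line. They never depend on $n$, $K$, $R$, or the number $\Lambda$ introduced below. The constant $C_d$ depends only on $d$. We write $|A|$ for volume or surface measure, and $\eps_i$ for independent random signs.

\subsection{Auxiliary Results}

We use three known inequalities.
\begin{itemize}
\item[(I1)] \emph{Busemann's intersection inequality} (\citealp{Ga}; \citealp[Theorem 1.2]{DPP}). If $A\subset\R^m$ is a bounded Borel set and $\mu_d$ is Lebesgue measure on hyperplanes, then $\int_\Sp\mu_d(A\cap\theta^\perp)^m\,d\theta\le C_d|A|^d$.
\item[(I2)] \emph{Contraction} \citep{MZ}. If $|F_i(f)-F_i(f')|\le|H_i(f)-H_i(f')|$ for all $i,f,f'$, then for any function $\Omega$,
\[
\E\sup_f\Big\{\sum_i\eps_iF_i(f)-\Omega(f)\Big\}\le\E\sup_f\Big\{\sum_i\eps_iH_i(f)-\Omega(f)\Big\}.
\]
\item[(I3)] \emph{Bennett's inequality}. If $U$ has variance $V$ and is a sum of independent centered variables bounded in modulus by $M$, then $P(|U|>y)\le2\big(eV/(My)\big)^{y/M}$.
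\end{itemize}

Let $\omega$ be an even Schwartz function on $\R$ whose Fourier transform equals $1$ on $[-4,4]$. If $v\in L^1$ and $\F v=0$ for $\|\xi\|>4K$, then \eqref{eq:slice} yields
\begin{equation}\label{eq:repr}
Tv(\theta,s)=\int K\omega\big(K(s-\theta^\top b)\big)v(b)\,db .
\end{equation}

Fix a radial Schwartz function $\zeta$ with $\mathbf 1\{\|\xi\|\le2\}\le\F\zeta\le\mathbf 1\{\|\xi\|\le4\}$, and scale it in the same way as $\varphi$. Given $K\ge1$, put $K_j=2^jK$ and split $g\in L^1$ into the blocks
\[
g_0=\zeta_{1/K}*g,\qquad g_j=(\zeta_{1/K_j}-\zeta_{1/K_{j-1}})*g\quad(j\ge1).
\]
Then $\F g_j$ vanishes for $\|\xi\|>4K_j$, and for $j\ge1$ it also vanishes for $\|\xi\|\le K_j$. Since $\zeta$ decays rapidly, every $f\in\calP$ satisfies $\int_{\|b\|>2R}|f_j|\le C\psi(R)+C_M(K_jR)^{-M}$ for all $R\ge1$ and $M>0$.

Under (U), fix $x$ with $1/p<x<(2r-1)/d$ and put $R_j=2^{jx}R$. Taking $M=\max(p,r)$, we get for $f\in\calP$
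\begin{equation}\label{eq:blocks}
\|f_j\|_2\le LK_j^{-r}\ \ (j\ge1),\qquad \int_{\|b\|>2R_j}|f_j|\le C2^{-jxp}\big(\psi(R)+K^{-r}\big)\ \ (j\ge0).
\end{equation}
By the choice of $x$, the numbers $\pi_j=2^{j((1+xd)/2-r)}+2^{j(1-xp)}$ are summable.

The following lemma controls the noise on all of $\R^m$ without any tail condition.

\begin{lem}\label{lem}
Let $\gamma_i$ be i.i.d.\ vectors in $\R^m$ with arbitrary distribution, and let $(\gamma_i)$, $(\bTheta_i)$ and $(\eps_i)$ be independent. Put
\[
G(v)=\frac1n\sum_i\eps_iW(\bTheta_i)\,Tv(\bTheta_i,\bTheta_i^\top\gamma_i).
\]
Let $K,R\ge1$ and $\Lambda\ge\|W^2f_\bTheta\|_{L^{m/d}(\Sp)}$. There is a random variable $\Xi\ge0$ with $\E\Xi^2\le C\Lambda KR^d/n$ such that
\[
|G(v)|\le\Xi\|v\|_2+C\Big(\sqrt{\frac{\Lambda K}{nR}}+\frac{K\|W\|_\infty}{n}\Big)\int_{\|b\|>2R}|v|
\]
for all $v\in L^1$ with $\F v=0$ for $\|\xi\|>4K$.
\end{lem}

\begin{proof}
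By \eqref{eq:repr}, $G(v)=\int Uv$ with
\[
U(b)=\frac1n\sum_i\eps_iW(\bTheta_i)K\omega\big(K\bTheta_i^\top(\gamma_i-b)\big).
\]
Let $V(b)=\E U(b)^2$. We have $K\omega(Ks)^2\le Cp_K(s)$, where $p_K$ is the Cauchy density with scale $1/K$. Let $\gamma'$ be an independent isotropic Cauchy vector such that $\theta^\top\gamma'$ has density $p_K$ for every $\theta$. For a bounded Borel set $A$ and $z\in\R^m$, slicing $A$ orthogonally to $\theta$ gives
\[
\int_Ap_K\big(\theta^\top(b-z)\big)\,db=\E\,\mu_d\big((A-z-\gamma')\cap\theta^\perp\big).
\]
By H\"older's inequality and (I1),
\begin{equation}\label{eq:weak}
\int_AV\le\frac{CK}{n}\,\E\int_\Sp W^2f_\bTheta\;\mu_d\big((A-\gamma_1-\gamma')\cap\theta^\perp\big)\,d\theta\le\vartheta|A|^{d/m},
\end{equation}
where $\vartheta=C\Lambda K/n$. Applying \eqref{eq:weak} to bounded subsets of $\{V>z\}$ shows that $|\{V>z\}|\le(\vartheta/z)^m$ for all $z>0$. Consequently
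\[
\int\min\big(1,(V/z)^{m+1}\big)\,db=\int_0^1\big|\{V>zy^{1/(m+1)}\}\big|\,dy\le(m+1)(\vartheta/z)^m .
\]

Put $t=\sqrt{\vartheta/R}+(m+1)\|\omega\|_\infty K\|W\|_\infty/n$. For $y\ge t$, the summands of $U(b)$ are bounded by $y/(m+1)$. Hence (I3) gives $P(|U(b)|>y)\le(CV(b)/y^2)^{m+1}$. Integrating over $b$, we find $\E|\{|U|>y\}|\le C(\vartheta/y^2)^m$. Therefore
\[
\E\big\|(|U|-t)_+\big\|_2^2\le C\vartheta^m\int_t^\infty y^{1-2m}\,dy\le C\vartheta^mt^{-2d}\le C\vartheta R^d .
\]
By \eqref{eq:weak}, also $\E\int_{\|b\|\le2R}U^2\le C\vartheta R^d$. Outside this ball we use $|U|\le t+(|U|-t)_+$. The claim follows with $\Xi=\|U\mathbf 1\{\|b\|\le2R\}\|_2+\|(|U|-t)_+\|_2$.
\end{proof}

\subsection{Proofs of Section \ref{sec:rates}}

Fix a smooth radial density $\chi$ which is positive exactly on the open unit ball, and let $L_0=2\|\chi\|_{H^r}$.

\begin{proof}[Proof of Theorem \ref{thm:exist}]
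(i) Under (U), take $K=R=1$. Split the integral \eqref{eq:repr} for $f_j$ at $\|b\|=2R_j$, and apply the Cauchy-Schwarz inequality inside the ball. By \eqref{eq:blocks},
\[
\|Tf_j\|_\infty\le C(K_jR_j^d)^{1/2}\|f_j\|_2+CK_j\int_{\|b\|>2R_j}|f_j|\le C\pi_j .
\]
So $\sum_jTf_j$ converges uniformly in $(\theta,s)$ and in $f\in B$. For each $\theta$ it also converges in $L^1(ds)$ to $Tf(\theta,\cdot)$. Thus $Tf$ has a continuous and uniformly bounded version, which we always use, and $f\mapsto Tf$ is continuous from $(B,\|\cdot\|_1)$ to the supremum norm. Under (S) we have $\|T_hg\|_\infty\le CK\|g\|_1$ for all $g$. In both cases
\begin{equation}\label{eq:bounded}
0\le T_hf\le C\sigma\quad\text{for all }f\in B,
\end{equation}
and $\bar\ell$ is bounded and $L^1$-continuous on $B$. Choose a countable dense subset of the graph of $\calR$ in $L^1\times\R$, and take its first element that satisfies \eqref{eq:est}. This choice is measurable. The same continuity makes all suprema over $B$ below measurable.

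(ii) Since $p(2r-1)<d$, there is $y>p$ with $y(2r+1)<2p+d$. Let $g_i$ be the density obtained from $\chi$ by scaling by $\rho^{-y}$ in the direction $\bTheta_i$, scaling by $\rho$ in the orthogonal directions, and shifting by $S_i\bTheta_i$. For large $\rho$ it is supported in $\|b\|\le2\rho$, and
\[
Tg_i(\bTheta_i,S_i)=c\rho^y,\qquad\|g_i\|_{H^r}^2\le C\rho^{y(2r+1)-d}.
\]
Put $w=(2\rho)^{-p}$ and $f=(1-w)\chi+\frac wn\sum_ig_i$. This density satisfies the tail bound, and $\|f\|_{H^r}\le L_0/2+o(1)$ as $\rho\to\infty$. So eventually $f\in\calP$, while $Tf(\bTheta_i,S_i)\ge c\rho^{y-p}/n\to\infty$ for every $i$. The remaining terms in \eqref{eq:lik} are nonnegative.
\end{proof}

All upper bounds follow from the next proposition. Its proof uses offset Rademacher averages, in the manner of \cite{LRS}.

\begin{prop}\label{prop}
There is $c_0=c_0(d)>0$ with the following property. Let $K,R\ge1$, and let Assumption \ref{as:model} hold, with this $K$ in case (S). Suppose that, for a constant $c_W>0$,
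\begin{equation}\label{eq:cond}
\begin{gathered}
|\{\theta\in\Sp:Wf_\bTheta<c_W\}|\le c_0(KR)^{-m},\\
\Lambda\ge\max\big\{1,\ \|W^2f_\bTheta\|_{L^{m/d}},\ KR\|W\|_\infty^2/n\big\}.
\end{gathered}
\end{equation}
Define
\[
\delta^2=\frac{\Lambda K^{2d+1}R^d}{n}+\frac{\psi(R)^2}{R^m}+K^{-2r},\qquad
\Delta(f)=\int_{\|\xi\|\le K}\frac{|\F(f-f_\bbeta)|^2}{\|\xi\|^d}\,d\xi,
\]
and $\eta=K^{-d}\delta^2$. Then there is a random variable $Z\ge0$ with $\E Z\le C\eta$ such that
\[
\bar\ell(f_\bbeta)-\bar\ell(f)\ge c\,\Delta(f)-Z\quad\text{for all }f\in B.
\]
The constants do not depend on $f_\bbeta$, and under (S) they do not depend on $\psi$.
\end{prop}

\begin{proof}
For $f\in B$ let $u=\varphi_h*(f-f_\bbeta)$, which means $u=f-f_\bbeta$ if $h=0$. Let $u_j$ be its blocks. Under (S) we have $u=u_0$. By \eqref{eq:slice},
\begin{equation}\label{eq:compare}
\|u_0\|_2^2\le C_dK^d\|Tu_0\|^2,\qquad\Delta(f)\le C\|Tu_0\|^2 .
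\end{equation}

\emph{Step 1: the $L^1$ norm.} We claim that
\begin{equation}\label{eq:cone}
\|u_0\|_1\le R^{m/2}\big(C_d\|u_0\|_2+C\delta\big).
\end{equation}
Note that $\psi(R)+K^{-r}\le2R^{m/2}\delta$. Under (U), the claim follows from the Cauchy-Schwarz inequality on $\|b\|\le2R$ and from \eqref{eq:blocks} outside this ball. Under (S), $\int u=0$, and the negative part of $u$ satisfies $u_-\le\varphi_h*f_\bbeta$. Hence
\[
\|u\|_1=2\int u_-\le C_dR^{m/2}\|u\|_2+2\int_{\|b\|>2R}\varphi_h*f_\bbeta ,
\]
and the last integral is at most $\psi(R)+C(KR)^{-r}$. So no tail condition on $f$ is needed. This is the cone argument familiar from the Lasso; see \cite{HHO} for the link between the Lasso and the constraint $\|f\|_1=1$.

\emph{Step 2: Rademacher averages.} Let $\check u_0(b)=u_0(-b)$. We claim that for every $c'>0$ and every distribution of the $\gamma_i$ in Lemma \ref{lem},
\begin{equation}\label{eq:rad}
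\E\sup_{f\in B}\big\{|G(v)|-c'\|Tu_0\|^2\big\}\le C(c')\,\eta\qquad\text{for }v=u\text{ and for }v=u_0*\check u_0 .
\end{equation}
By \eqref{eq:cond} and the definition of $\delta$,
\begin{equation}\label{eq:sizes}
\frac{\Lambda KR^d}{n}\le K^{-2d}\delta^2,\qquad\frac{K\|W\|_\infty}{n}\le\sqrt{\frac{\Lambda K}{nR}}\le K^{-d}R^{-m/2}\delta .
\end{equation}
Let $v$ be $u_0$ or $u_0*\check u_0$. Since $\|u_0\|_1\le2\|\zeta\|_1$, Young's inequality gives $\|v\|_q\le C\|u_0\|_q$ for $q=1,2$. Lemma \ref{lem} and \eqref{eq:cone} then yield
\[
|G(v)|\le\Xi'(\|u_0\|_2+\delta),\qquad \Xi'=C(\Xi+K^{-d}\delta),\qquad\E\Xi'^2\le CK^{-2d}\delta^2 .
\]
By \eqref{eq:compare}, $\Xi'\|u_0\|_2\le c'\|Tu_0\|^2+C(c')K^d\Xi'^2$. This proves the bound in \eqref{eq:rad} for these two choices of $v$, which settles case (S).

Under (U), $Tu=\sum_jTu_j$ pointwise, because the partial sums are mollifications of the bounded continuous function $Tu(\theta,\cdot)$. For $j\ge1$, apply Lemma \ref{lem} with $(K_j,R_j)$. By \eqref{eq:blocks} and \eqref{eq:sizes},
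\begin{align*}
\E\sup_{f\in B}|G(u_j)|&\le C\big(2^{j(1+xd)/2}K^{-d}\delta\big)\big(2^{-jr}\delta\big)+C\big(2^jK^{-d}R^{-m/2}\delta\big)\big(2^{-jxp}R^{m/2}\delta\big)\\
&=C\pi_j\eta .
\end{align*}
Summing over $j$ completes the proof of \eqref{eq:rad}.

\emph{Step 3: the conditional mean.} Put $y=T_hf+\sigma$ and $y_0=T_hf_\bbeta+\sigma$. Then $\int(y-y_0)\,ds=0$ and
\[
y_0\ln(y_0/y)-y_0+y\ge\frac{(y-y_0)^2}{2\max(y,y_0)} .
\]
Write $\E_\bTheta$ for the expectation given $\bTheta_1,\ldots,\bTheta_n$, and $W_i=W(\bTheta_i)$. By \eqref{eq:bounded}, Plancherel's theorem and $|\F u_0|\le|\F u|$,
\[
\E_\bTheta\big[\bar\ell(f_\bbeta)-\bar\ell(f)\big]=\frac\sigma n\sum_iW_i\int\Big(y_0\ln\frac{y_0}{y}\Big)(\bTheta_i,s)\,ds\ge\frac{c_1}{n}\sum_iW_i\,q_f(\bTheta_i)
\]
for a constant $c_1>0$, where
\[
q_f(\theta)=\frac1{2\pi}\int|\F u_0(t\theta)|^2dt=T(u_0*\check u_0)(\theta,0).
\]
We have $\int_\Sp q_f=\|Tu_0\|^2$ and $q_f\le2K\|u_0\|_1^2$. By \eqref{eq:cond}, \eqref{eq:cone} and \eqref{eq:compare}, the integral of $q_f$ over $\{Wf_\bTheta<c_W\}$ is at most $c_0C_d\|Tu_0\|^2+C\eta$. Choose $c_0=1/(2C_d)$. Then $\E[Wq_f(\bTheta)]\ge\frac12c_W\|Tu_0\|^2-C\eta$, and therefore
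\begin{equation}\label{eq:split}
\bar\ell(f_\bbeta)-\bar\ell(f)\ge\tfrac12c_1c_W\|Tu_0\|^2-C\eta-c_1Z_1(f)-Z_2(f),
\end{equation}
where
\begin{align*}
Z_1(f)&=\E[Wq_f(\bTheta)]-\frac1n\sum_iW_iq_f(\bTheta_i),\\
Z_2(f)&=\bar\ell(f)-\bar\ell(f_\bbeta)-\E_\bTheta[\bar\ell(f)-\bar\ell(f_\bbeta)].
\end{align*}

\emph{Step 4: the fluctuations.} Symmetrization and \eqref{eq:rad} with $\gamma_i=0$ give
\[
\E\sup_f\big\{Z_1(f)-2c'\|Tu_0\|^2\big\}\le2\,\E\sup_f\big\{G(u_0*\check u_0)-c'\|Tu_0\|^2\big\}\le C(c')\eta .
\]
For $Z_2$, let $\gamma_i$ be $\bbeta_i$ plus an independent vector with density $\varphi_h$, or $\gamma_i=\bbeta_i$ if $h=0$. Put $F_i(f)=W_i\sigma\ln(y/y_0)(\bTheta_i,\bTheta_i^\top\gamma_i)$. Then $Z_2(f)$ is the conditional expectation, given the data, of $\frac1n\sum_i(F_i(f)-\E_\bTheta F_i(f))$. We apply Jensen's inequality and symmetrize conditionally on the directions. Since $y\mapsto\sigma\ln y$ is $1$-Lipschitz on $[\sigma,\infty)$, (I2) applies with $H_i(f)=W_iTu(\bTheta_i,\bTheta_i^\top\gamma_i)$. Thus
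\[
\E\sup_f\big\{Z_2(f)-2c'\|Tu_0\|^2\big\}\le2\,\E\sup_f\big\{G(u)-c'\|Tu_0\|^2\big\}\le C(c')\eta .
\]
Both suprema are nonnegative, as $f=f_\bbeta$ shows. Insert them into \eqref{eq:split} with a small $c'$, and use \eqref{eq:compare}.
\end{proof}

Since $1/n\le\eta$, the proposition and \eqref{eq:est} give
\begin{equation}\label{eq:basic}
c\,\Delta(\hat f_\alpha)+\alpha\big(\calR(\hat f_\alpha)-\calR(f_\bbeta)\big)\le Z+\eta .
\end{equation}
For $0\le a<r$ we have $\|\Pi_Kf-f_\bbeta\|_{H^a}^2\le CK^{2a+d}\Delta(f)+L^2K^{2a-2r}$. Hence, if $\alpha\calR(f_\bbeta)\le\eta$,
\begin{equation}\label{eq:mise}
\E\|\Pi_K\hat f_\alpha-f_\bbeta\|_{H^a}^2\le CK^{2a}\delta^2 .
\end{equation}

\emph{Choice of $R$ under Assumption \ref{as:design}.} Let $(K',R')$ attain the infimum \eqref{eq:rate} up to a factor $2$, and put $R_n=\min(R',\delta_n^{-2/m})$. Then $K_n\le2^{1/(2r)}K'$, and so
\begin{equation}\label{eq:choice}
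K_n^{2d+1}R_n^d\le Cn\delta_n^2,\qquad\psi(R_n)^2R_n^{-m}\le2\delta_n^2,\qquad(K_nR_n)^{2d+1}\le Cn .
\end{equation}
We check \eqref{eq:cond} for $(K_n,R_n)$. In case (a), the exceptional set is empty for $c_W=\inf f_\bTheta$. In case (b), take $c_W=1$. By Markov's inequality the exceptional set has measure at most $CC_1^{-m/d}n^{-m/(2d+1)}$, which is below $c_0(K_nR_n)^{-m}$ for large $C_1$. In both cases $\|W^2f_\bTheta\|_{L^{m/d}}$ and $K_nR_n\|W\|_\infty^2/n$ are bounded. So Proposition \ref{prop} applies with a constant $\Lambda$, and $\delta_n\le\delta\le C\delta_n$, $\eta_n\le\eta\le C\eta_n$.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $z=\|T\hat f_\alpha-Tf_\bbeta\|^2$. Since $B$ is bounded in $H^r$ and $K_n^{-2r-d}=\eta_n$, \eqref{eq:slice} gives $z\le\Delta(\hat f_\alpha)+C\eta_n$. Concavity and monotonicity give $\lambda(z)\le\lambda(\eta_n)(1+z/\eta_n)$. By Assumption \ref{as:vsc} and \eqref{eq:basic},
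\[
c_\lambda D_\calR(\hat f_\alpha,f_\bbeta)\le\lambda(\eta_n)\Big(1+\frac z{\eta_n}+\frac{Z+C\eta_n-cz}{c_*\eta_n}\Big).
\]
If $c_*\le c$, the terms with $z$ have a nonpositive sum. Taking expectations proves the rate.

If $\psi(R)\le CR^{-p}$ with $p\ge0$, balancing the three terms in \eqref{eq:rate} gives
\[
\eta_n\le Cn^{-\left(1+\frac d{2r}\right)/\left(1+\frac{2d+1}{2r}+\frac d{2p+m}\right)}.
\]
The exponent of $1/n$ exceeds $1/2$ exactly when $1-\frac1{2r}>\frac d{2p+m}$. Under (U) this holds because $1-\frac1{2r}>\frac d{p+d}$. For $p=0$ it is the condition $r>m/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Part (i) is \eqref{eq:mise} with $(K_n,R_n)$. If $B$ is bounded in $H^r$, we use in addition that $\|\hat f_\alpha-\Pi_{K_n}\hat f_\alpha\|_{H^a}^2\le CK_n^{2a-2r}$.

For (ii) we use a variant of Assouad's method. The perturbations are thin needles in the tail of the distribution which point to the origin. Essentially the only hyperplanes that detect such a needle also cross the center of the distribution, which masks the signal.

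\emph{Step 1: scales.} In this proof put $\delta=\delta_n/2$, $K=\delta^{-1/r}$ and
\[
\rho=\inf\{R\ge1:\psi(R)\le\delta R^{m/2}\},\qquad w=\delta\rho^{m/2}.
\]
Then $K\to\infty$ uniformly in $\psi$. Also $\rho\le\delta^{-2/m}$, so $w\le1$. By monotonicity, $\psi(R)\ge w$ for $1\le R<\rho$, and $\psi(R)\le\delta R^{m/2}$ for $R>\rho$. Letting $R\downarrow\rho$ in \eqref{eq:rate} gives $4\delta^2\le K^{2d+1}\rho^d/n+2\delta^2$. Hence
\begin{equation}\label{eq:n}
n\le\delta^{-2}K^{2d+1}\rho^d\le K^{2d+1+4r}.
\end{equation}

\emph{Step 2: needles.} Write $\xi=(\xi_0,\xi')\in\R\times\R^d$. Let $\Gamma\ne0$ be a real, odd Schwartz function with $\F\Gamma$ supported in $\{|\xi_0|\le1\le\|\xi'\|\le2\}$. By \eqref{eq:slice},
\begin{equation}\label{eq:blind}
T\Gamma(\theta,\cdot)=0\quad\text{for all unit vectors with }|\theta_0|>\|\theta'\|.
\end{equation}
Let $\Gamma_K(z)=\Gamma(z)\,\F\zeta(32z/K)$. This function is odd and supported in $\|z\|\le K/8$. Its Schwartz seminorms are bounded uniformly in $K$. Moreover $\|\Gamma_K\|_2\ge c$ for large $K$, and $\|\Gamma_K-\Gamma\|_1\le C_MK^{-M}$ for every $M$.

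Let $\{e_k\}$ be a maximal $1/(K\rho)$-separated subset of the unit sphere. It has $\asymp(K\rho)^d$ elements. Let $O_kb\in\R^d$ be orthonormal coordinates of the projection of $b$ onto $e_k^\perp$, and put $A_kb=(K\rho^{-1}e_k^\top b,\ KO_kb)$. For integers $0\le l\le K/4$ and $j=(k,l)$, define
\[
g_j(b)=\Gamma_K\big(A_k(b-t_le_k)\big),\qquad t_l=\rho/4+l\rho/K .
\]
There are $J\asymp K^m\rho^d$ indices $j$. With $v=|\det A_k|^{-1}=\rho K^{-m}$, we have $\int g_j=0$, $\|g_j\|_1\le Cv$ and $\|g_j\|_2^2\ge cv$. On the support of $g_j$,
\begin{equation}\label{eq:supp}
\rho/8\le e_k^\top b\le5\rho/8,\qquad\|O_kb\|\le1/8 .
\end{equation}
It follows that $\|b\|\le3\rho/4$ and $\|O_kb\|\ge c\rho\,\big\|b/\|b\|-e_k\big\|$ there. So each derivative of $g_j$ of order $i$ is bounded by
\[
C_iK^i\Big(1+K\rho\Big\|\frac b{\|b\|}-e_k\Big\|\Big)^{-m}\Big(1+\frac K\rho|e_k^\top b-t_l|\Big)^{-2}.
\]
We sum first over $l$ and then over $k$. This gives, for all signs $\eps_j$,
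\begin{equation}\label{eq:overlap}
\sum_j|g_j|\le C,\qquad\Big\|\sum_j\eps_jg_j\Big\|_{H^r}\le CK^r\rho^{m/2}.
\end{equation}
The second bound follows directly for integer $r$, and by interpolation for all $r$.

\emph{Step 3: hypotheses.} For a small constant $\kappa>0$, let $\tau=\kappa\delta\rho^{-m/2}=\kappa w\rho^{-m}$ and
\[
f_\eps=\Big(1-\frac w2\Big)\chi+\frac w2\rho^{-m}\chi(\cdot/\rho)+\tau\sum_j\eps_jg_j .
\]
By \eqref{eq:overlap}, the last term is dominated in modulus by the second if $\kappa$ is small. Hence $f_\eps$ is a density with $f_\eps\ge\chi/2$. It is supported in $\|b\|\le\rho$ and has mass at most $w$ outside the unit ball, so it satisfies the tail bound. Also $\|f_\eps\|_{H^r}\le L_0/2+C\kappa$. Thus $f_\eps\in\calP$.

\emph{Step 4: Hellinger distances.} Let $\eps$ and $\eps'$ differ only at $j=(k,l)$, and put $H(\theta)=\int(\sqrt{Tf_\eps}-\sqrt{Tf_{\eps'}})^2(\theta,s)\,ds$. With $z=A_k^{-\top}\theta=K^{-1}(\rho\,e_k^\top\theta,\,O_k\theta)$, a change of variables gives
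\[
Tg_j(\theta,s)=\frac v{\|z\|}\,T\Gamma_K\Big(\frac z{\|z\|},\frac{s-t_le_k^\top\theta}{\|z\|}\Big),\qquad\|z\|\ge\frac1K .
\]
If $|e_k^\top\theta|\le1/\rho$, then $Tg_j(\theta,\cdot)$ is supported in $|s|\le3/4$ by \eqref{eq:supp}. There $Tf_\eps\ge T\chi/2\ge c$, so
\[
H(\theta)\le C\tau^2\int Tg_j(\theta,s)^2ds\le C\tau^2v^2K .
\]
If $|e_k^\top\theta|>1/\rho$, then $|z_0|>\|z'\|$, and \eqref{eq:blind} allows us to replace $\Gamma_K$ by $\Gamma_K-\Gamma$. Since $\tau v\le1$,
\[
H(\theta)\le2\tau\int|Tg_j(\theta,s)|\,ds\le2\tau v\|\Gamma_K-\Gamma\|_1\le C_MK^{-M}.
\]
For each $\theta$, the first case occurs for at most a fraction $C/\rho$ of the $e_k$. Indeed, the disjoint caps of radius $1/(2K\rho)$ around these points lie in the band $\{e:|e^\top\theta|\le2/\rho\}$.

Let $H_j$ be the maximum over $\eps$ of $\E H(\bTheta)$, which is the squared Hellinger distance for one observation. By \eqref{eq:n}, for large $M$ and any design,
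\[
\frac nJ\sum_jH_j\le\frac{Cn\tau^2v^2K}{\rho}+o(1)=\frac{C\kappa^2n\delta^2}{K^{2d+1}\rho^d}+o(1)\le C\kappa^2+o(1).
\]

\emph{Step 5: Bayes risk.} Give $\eps$ the uniform prior, and let $\bar\eps_j$ be the posterior mean of $\eps_j$. Then $\E|\bar\eps_j|$ is the total variation distance between the laws of the data given $\eps_j=1$ and given $\eps_j=-1$. Hence $\E|\bar\eps_j|\le\sqrt{nH_j}$. By \eqref{eq:overlap},
\[
\Big\|\sum_j\bar\eps_jg_j\Big\|_2^2\le C\sum_j|\bar\eps_j|\,\|g_j\|_1\le Cv\sum_j|\bar\eps_j| .
\]
The Bayes risk is attained by the posterior mean and equals
\[
\tau^2\Big(\sum_j\|g_j\|_2^2-\E\Big\|\sum_j\bar\eps_jg_j\Big\|_2^2\Big)\ge\tau^2vJ\big(c-C\kappa-o(1)\big).
\]
Since $\tau^2vJ\asymp\kappa^2\delta^2$, a sufficiently small $\kappa$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:light}]
For polynomial tails, $f_\bTheta(\theta)\asymp\theta_0^{\nu-1}$. If $\nu<\nu_*$, Assumption \ref{as:design}(b) can be satisfied and Theorem \ref{thm:minimax} applies. It remains to treat $\nu>\nu_*$ and the normal design.

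\emph{Upper bound.} Let $W=f_\bTheta^{-1}\mathbf 1\{\theta_0\ge1/N\}$. For $\nu>\nu_*$ take $N=n^{1/\nu}$. Then $\|W\|_\infty\le CN^{\nu-1}$ and $\|W\|_{L^{m/d}}\le CN^{\nu-\nu_*}$. In the normal case take $N=c\sqrt{\ln n}$, with $c$ so small that $\|W\|_\infty\le C\sqrt n$. In both cases
\[
\|W\|_\infty\le Cn/N,\qquad\|W^2f_\bTheta\|_{L^{m/d}}\le CnN^{-\nu_*},\qquad|\{Wf_\bTheta<1\}|\le C/N .
\]
Put $K=N^{1/(2r+m)}$, and define $R$ by $(KR)^m=cN$ with a small $c$. Then $R\ge1$ for large $n$. Since $\nu_*=2-1/m$, \eqref{eq:cond} holds with $\Lambda=CnN^{-\nu_*}$. Each of the three terms of $\delta^2$ is of order $K^m/N=N^{-2r/(2r+m)}$, and \eqref{eq:mise} gives the bound.

\emph{Lower bound.} We adapt the two-point construction of \cite{HM}, which stretches the density along the intercept. Choose $N=CN_n$ so that $nP(\|\bX\|\ge N)\le1/2$. Let $K=(c'N)^{1/(2r+m)}$ and $A=\operatorname{diag}(K/N,K,\ldots,K)$, and let $\Phi$ be the density proportional to $(1+\|z\|^2)^{-m}$. For small $\kappa$,
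\[
f_\pm(b)=\det A\cdot(\Phi\pm\kappa\Gamma)(Ab)
\]
are densities. They satisfy $\|f_\pm\|_{H^r}^2\le CK^{2r+m}/N\le L^2$ if $c'$ is small, and $\|f_+-f_-\|_2^2\asymp K^m/N$. If $\theta_0>1/N$, the direction of $A^{-1}\theta$ satisfies the condition in \eqref{eq:blind}, so $Tf_+(\theta,\cdot)=Tf_-(\theta,\cdot)$. Thus the two laws of the sample agree on the event $\{\max_i\|\bX_i\|<N\}$, which has probability at least $1/2$. Le Cam's two-point lemma gives the lower bound $cK^m/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
This is a standard hold-out argument, carried out in the norm
\[
\|g\|_*^2=\E\int|\F g(t\bTheta)|^2|t|^d\,dt .
\]
Under Assumption \ref{as:design}(a), this norm is equivalent to $\|g\|_2$. Condition on the first half of the sample and put $e_K=\|\hat f^K-f_\bbeta\|_*^2$. By \eqref{eq:slice}, $\E Q_K=e_K-\|f_\bbeta\|_*^2$.

Let $K_*\in[K_n,2K_n)$ be a power of two. It is a candidate by \eqref{eq:choice}. Put $\bar K=\max(K,K_*)$ and $g_K=\hat f^K-\hat f^{K_*}$. Since $|\F\hat f^K|\le1$,
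\[
|Q_{K_*}-Q_K|\le4\int_{|t|\le\bar K}|\F g_K(t\bTheta)|\,|t|^d\,dt .
\]
This difference is therefore bounded by $C\bar K^m$. By the Cauchy-Schwarz inequality, its second moment is at most $C\bar K^m\|g_K\|_*^2$. Let
\[
U_K=\bar Q_{K_*}-\bar Q_K-(e_{K_*}-e_K)-\tfrac14\|g_K\|_*^2 .
\]
Bernstein's inequality gives $P(U_K>y)\le\exp(-cny/\bar K^m)$ for all $y>0$. By the definition of $\hat K$ and $\|g_K\|_*^2\le2e_K+2e_{K_*}$,
\[
e_{\hat K}\le3e_{K_*}+\frac{2K_*^{m+1}}{n}+2\sum_K\Big(U_K-\frac{K^{m+1}}n\Big)_+ .
\]
The expectation of the sum is at most
\[
\frac Cn\Big((1+\log_2K_*)K_*^m+\sum_{K>K_*}K^me^{-cK}\Big)\le\frac{CK_*^{m+1}}{n}.
\]
Since $m+1\le2d+1$, \eqref{eq:choice} gives $K_*^{m+1}/n\le C\delta_n^2$. Finally, \eqref{eq:mise}, applied to the first half of the sample with $(K_*,R_n)$, gives $\E e_{K_*}\le C\delta_n^2$.
\end{proof}

\end{document}
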